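# Maximum Entropy on the Mean Is as Accurate as Posterior Sampling: Sharp Bounds for Exact and Data-Driven Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the maximum entropy on the mean (MEM) solution of a linear inverse problem with Gaussian noise has prediction risk at most twice the Bayes risk. This holds for every log-concave prior, every forward matrix and every single observation, in any dimension. The risk is also bounded by a quantity computed from the dual solution. No regularizer chosen from the prior alone guarantees a smaller constant, and the MEM function is the only additive regularizer that guarantees any dimension-free constant. For the empirical prior on $n$ samples we find a sharp transition when $\log n$ reaches the value of the MEM function at the solution. Above it the factor two is recovered, and below it the method behaves like MEM with the true prior and a smaller fidelity parameter.

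## 1. Introduction

A method for linear inverse problems is ultimately judged by how well it recovers the signal behind the data. In mean square the posterior mean is optimal, but it is a high-dimensional integral. Variational methods replace the integral by an optimization problem, usually at an unknown cost in accuracy. We determine this cost for *Maximum Entropy on the Mean* (MEM), a method described in [17, 23].

The model is
$$b=CX+\sigma G. \tag{1.1}$$
The ground truth $X\in\mathbb R^d$ has prior law $\mu$, the matrix $C\in\mathbb R^{m\times d}$ and the noise level $\sigma>0$ are known, and $G$ is an independent standard Gaussian vector. The log-moment generating function of $\mu$ and its conjugate, the *MEM function*, are
$$L_\mu(p)=\log\int e^{\langle p,x\rangle}d\mu(x),\qquad \kappa_\mu(x)=\sup_p\{\langle p,x\rangle-L_\mu(p)\}.$$
For compactly supported $\mu$, $\kappa_\mu(x)$ is the least Kullback–Leibler divergence $\mathrm{KL}(Q\|\mu)$ among laws $Q$ with mean $x$. The MEM solution is
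$$\bar x_\mu=\operatorname*{argmin}_{x\in\mathbb R^d}\ \{\alpha g(Cx)+\kappa_\mu(x)\}. \tag{P}$$
Unless stated otherwise, $g=\frac12\|\cdot-b\|^2$ and $\alpha=\sigma^{-2}$.

King-Roskamp, Choksi and Hoheisel [14] replaced $\mu$ by the empirical measure $\mu_n$ of a training sample and proved that $\bar x_{\mu_n}\to\bar x_\mu$ at rate $n^{-1/4}$. With Rioux [15] they improved the rate to $n^{-1/2}$. Both results compare one MEM solution with another, so they leave open whether the limit is a good estimate of $X$. Their constants are also exponentially large, and they do not determine how large $n$ must be.

Several links between variational and Bayesian estimation are known. Gamboa and Gassiat [11] obtained maximum entropy reconstructions as large-deviation limits of Bayesian ones. Gribonval [12] and Gribonval and Machart [13] wrote the posterior mean as a penalized least squares estimator, with a penalty depending on $C$ and $\sigma$. Liu [18] showed that, for a compactly supported prior other than a point mass, no penalty does this at two noise levels. The maximum a posteriori (MAP) estimator is Bayes for a Bregman loss built from the prior [4, 21], but this does not make it competitive in squared error.

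We ask how the error of MEM compares with that of the best possible estimator, and how many samples this comparison requires. Let $\pi\propto e^{-\alpha g(Cx)}\mu$ be the posterior. For the observation $b$ at hand, put
$$\operatorname{risk}(x)=\int\|C(x-x')\|^2d\pi(x'),\qquad \operatorname{mmse}=\min_x\operatorname{risk}(x).$$
The minimum is attained at the posterior mean. For denoising ($C=I$), the risk is the mean squared reconstruction error given $b$.

The answer occupies three sections. In Section 3 we prove that, for every log-concave $\mu$ and all $C,\sigma,b$,
$$\boxed{\ \operatorname{risk}(\bar x_\mu)\le 2\operatorname{mmse}\ }$$
(Theorem 3.4). The right-hand side is exactly the average risk of a sample from $\pi$. Thus one convex program is always at least as accurate as exact posterior sampling. The same theorem gives a computable error bar. Theorem 3.7 extends the comparison with posterior sampling to non-Gaussian noise when the prior has independent components.

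In Section 4 we show that no regularizer, convex or not, guarantees a constant below $2$ (Theorem 4.2). We also show that an additive regularizer with a dimension-free constant must be $\kappa_\mu$ (Theorem 4.3). This characterizes MEM by its accuracy, in contrast to axiomatic characterizations such as [8].

In Section 5 we turn to $\mu_n$ and locate the critical sample size at $\log n\approx\kappa_\mu(\bar x_\mu)$. We describe $\bar x_{\mu_n}$ on both sides of it (Theorem 5.4). Related thresholds are known for importance sampling with prescribed weights [6] and for a point to enter a random convex hull [20]. The behaviour below the threshold resembles freezing in the random energy model [9].

**Remark 1.1 (Scope).** Log-concave priors include uniform laws on convex bodies and Gibbs priors with convex energies, such as $\ell^1$ and total variation priors. Some hypothesis of this kind is necessary. If $\mu$ is uniform on $\{-1,1\}$, $C=1$, $b=1/2$ and $\sigma\to0$, then $\bar x_\mu\to1/2$ while $\pi$ concentrates at $1$. Corollary 3.5 quantifies the effect of departures from log-concavity.

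*Notation:* $\mathbb E_\nu$ and $\operatorname{Cov}(\nu)$ are the mean and covariance of a law $\nu$, and $\operatorname{Var}(\nu)=\operatorname{Tr}\operatorname{Cov}(\nu)$. The tilt $\mu^p$ is $e^{\langle p,\cdot\rangle-L_\mu(p)}\mu$. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. We write $\|x\|_M^2=\langle Mx,x\rangle$. The letters $c,c_0,c_1,\dots$ denote universal constants.

## 2. Tools from convexity and the structure of the MEM problem

### 2.1. Log-concave measures

A law is *log-concave* if it has a density $e^{-V}$ on some affine subspace, with $V$ convex and possibly taking the value $+\infty$. The following facts are standard [3]. The class is closed under affine images, products, convolutions and reweighting by log-concave functions. Marginals of log-concave functions are log-concave (Prékopa's theorem). A log-concave vector $Y$ satisfies Borell's inequality
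$$(\mathbb E\|Y\|^q)^{1/q}\le c_1q\,(\mathbb E\|Y\|^2)^{1/2},\qquad q\ge2. \tag{2.1}$$

In particular, $L_\mu$ is finite near $0$ when $\mu$ is log-concave. Applying this to each tilt shows that $\operatorname{dom}L_\mu$ is open. For any law, $L_\mu$ is convex and lower semicontinuous (lsc). It is smooth in the interior of its domain, where $\nabla L_\mu(p)=\mathbb E_{\mu^p}$ and $\nabla^2L_\mu(p)=\operatorname{Cov}(\mu^p)$.

### 2.2. Brenier maps and Stein kernels

Call a law $e^{-V}dx$ on $\mathbb R^m$ *regular* if $V$ is smooth and $aI\preceq\nabla^2V\preceq a^{-1}I$ for some $a>0$. If $Y$ has this law, integration by parts gives
$$\mathbb E\langle\nabla V(Y),F(Y)\rangle=\mathbb E\operatorname{Tr}DF(Y) \tag{2.2}$$
for every Lipschitz map $F:\mathbb R^m\to\mathbb R^m$.

We quote two results. The first is Caffarelli's contraction theorem [5], in the form given in [7], applied in both directions.

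**Proposition 2.1.** *Let $\rho$ and $\nu$ be regular. The Brenier map $T$, which is the gradient of a convex function and pushes $\rho$ forward to $\nu$, is a bi-Lipschitz bijection of $\mathbb R^m$. In particular, $DT$ is symmetric positive definite almost everywhere.*

The second is due to Fathi [10, Corollary 2.4] and rests on Klartag's estimate for moment maps [16]. It extends from smooth to Lipschitz test functions by mollification.

**Proposition 2.2.** *Let $X\sim\rho=e^{-W}dx$, where $\rho$ is regular and $\nabla^2W\succeq I$. There is a symmetric matrix field $\tau$ with $0\preceq\tau\preceq I$ such that, for every Lipschitz $F$,*
$$\mathbb E\langle X-\mathbb E_\rho,F(X)\rangle=\mathbb E\operatorname{Tr}\big(\tau(X)DF(X)\big).$$

Taking $F(x)=x$ gives $\mathbb E\operatorname{Tr}\tau(X)=\operatorname{Var}(\rho)$.

We reduce to regular laws as follows. Given a centered log-concave $\nu$, let $\nu_\varepsilon$ be the centered translate of the law proportional to $e^{-\varepsilon\|x\|^2/2}\,(\nu*N(0,\varepsilon I))$. Its potential has Hessian between $\varepsilon I$ and $(\varepsilon+\varepsilon^{-1})I$, so $\nu_\varepsilon$ is regular. By dominated convergence,
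$$\int f\,d\nu_\varepsilon\to\int f\,d\nu\qquad(\varepsilon\downarrow0) \tag{2.3}$$
for continuous $f$ of at most quadratic growth. If $\nu$ has compact support, exponential growth is allowed.

### 2.3. The MEM problem and the posterior

**Lemma 2.3.** *Let $\alpha>0$. Suppose that either (i) $\operatorname{dom}L_\mu$ is open and $g=\frac12\|\cdot-b\|^2$, or (ii) $\mu$ has compact support and $g:\mathbb R^m\to\mathbb R$ is convex and $C^1$. Then* (P) *has a unique solution $\bar x=\bar x_\mu$, and*
$$\bar x=\nabla L_\mu(C^T\bar z),\qquad \bar z=-\alpha\nabla g(C\bar x). \tag{2.4}$$
*The tilt $\bar Q=\mu^{C^T\bar z}$ has mean $\bar x$, and*
$$\pi\propto e^{-h}\bar Q,\qquad h(x)=\alpha\big[g(Cx)-g(C\bar x)-\langle\nabla g(C\bar x),C(x-\bar x)\rangle\big]. \tag{2.5}$$
*The objective $J$ of* (P) *satisfies $J(x)\ge J(\bar x)+h(x)$. In case (i), $h(x)=\frac\alpha2\|C(x-\bar x)\|^2$ and $\bar z$ depends smoothly on $(b,\alpha)$.*

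*Proof.* In case (i), the dual objective $\frac1{2\alpha}\|z\|^2-\langle b,z\rangle+L_\mu(C^Tz)$ is lsc, strongly convex, and smooth on its open domain. Its gradient vanishes at its minimizer $\bar z$, which gives a pair satisfying (2.4). Smooth dependence follows from the implicit function theorem.

In case (ii), $\kappa_\mu$ has bounded domain, so a minimizer $\bar x$ exists. The optimality condition $-\alpha C^T\nabla g(C\bar x)\in\partial\kappa_\mu(\bar x)$ is (2.4).

In both cases the Fenchel–Young inequality gives
$$\kappa_\mu(x)\ge\kappa_\mu(\bar x)+\langle C^T\bar z,x-\bar x\rangle,$$
with equality only for $x\in\partial L_\mu(C^T\bar z)=\{\bar x\}$. Adding $\alpha g(Cx)$ proves the bound on $J$ and, since $h\ge0$, uniqueness. Substituting the density of $\bar Q$ gives (2.5). ∎

Thus the MEM solution is the mean of $\bar Q$, and the posterior is $\bar Q$ multiplied by a weight that peaks at this mean. We must bound how far such a weight can move the mean.

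## 3. Comparison with the Bayes estimator

### 3.1. A transport inequality

For a positive definite matrix $H$, put $\Psi(H)=\operatorname{Tr}(H+H^{-1}-2I)\ge0$. The next computation is familiar from the study of Fokker–Planck equations; see Bolley, Gentil and Guillin [1].

**Lemma 3.1.** *Let $\nu=e^{-V}dx$ and $\rho\propto e^{-h}\nu$ be regular, and let $T$ be the Brenier map from $\rho$ to $\nu$. With $X\sim\rho$, $Y=T(X)$ and $H=DT(X)$,*
$$\mathbb E\langle\nabla h(X),X\rangle\le\mathbb E\langle\nabla h(X),Y\rangle-\mathbb E\Psi(H).$$

*Proof.* Apply (2.2) under $\nu$ to $y-T^{-1}(y)$, and under $\rho$ to $T(x)-x$. This gives
$$\mathbb E\langle\nabla V(Y),Y-X\rangle=m-\mathbb E\operatorname{Tr}H^{-1},$$
$$\mathbb E\langle\nabla V(X)+\nabla h(X),Y-X\rangle=\mathbb E\operatorname{Tr}H-m.$$
Subtract the second identity from the first, and use $\langle\nabla V(Y)-\nabla V(X),Y-X\rangle\ge0$. ∎

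We have no uniform bound on $H$. The following lemma lets $\Psi(H)$ absorb all dependence on it.

**Lemma 3.2.** *If $H$ is symmetric positive definite and $\|M\|\le1$, then*
$$\operatorname{Tr}(MH)-\Psi(H)\le2\|M\|_*.$$

*Proof.* Work in an orthonormal eigenbasis of $H$, with eigenvalues $\eta_i>0$. The numbers $s_i=|M_{ii}|$ lie in $[0,1]$ and have sum at most $\|M\|_*$. For each $i$,
$$s_i(\eta_i-2)\le\max\{0,\eta_i-2\}\le\eta_i+\eta_i^{-1}-2.$$
Summing over $i$ proves the claim. ∎

### 3.2. Quadratic fidelity

Combining these lemmas with the Stein kernel gives the geometric inequality behind our main result.

**Proposition 3.3.** *Let $\nu$ be a centered log-concave law on $\mathbb R^m$ with covariance $\Lambda$. Let $X\sim\rho\propto e^{-\|x\|^2/2}\nu$. Then*
$$\text{(a)}\quad\mathbb E\|X\|^2\le2\operatorname{Var}(\rho),\qquad\qquad\text{(b)}\quad\mathbb E\|X\|^2\le4\operatorname{Tr}\big(\Lambda(I+\Lambda)^{-1}\big).$$

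*Proof.* By (2.3) we may assume that $\nu$ is regular. Then $\rho$ has a kernel $\tau=\tau(X)$ as in Proposition 2.2. Lemma 3.1 with $h=\frac12\|\cdot\|^2$ reads
$$\mathbb E\|X\|^2\le\mathbb E\langle X,Y\rangle-\mathbb E\Psi(H).$$
Let $P$ be a constant symmetric matrix with $0\preceq P\preceq I$. Since $\mathbb EY=0$,
$$\mathbb E\langle X,PY\rangle=\mathbb E\langle X-\mathbb E_\rho,PT(X)\rangle=\mathbb E\operatorname{Tr}(\tau PH).$$
Lemma 3.2 with $M=\tau P$ therefore gives
$$\mathbb E\|X\|^2\le2\,\mathbb E\|\tau P\|_*+\mathbb E\langle X,(I-P)Y\rangle. \tag{3.1}$$

For (a), take $P=I$. As $\tau\succeq0$, we have $\mathbb E\|\tau\|_*=\mathbb E\operatorname{Tr}\tau=\operatorname{Var}(\rho)$.

For (b), use $\|\tau P\|_*\le\operatorname{Tr}P$ and $\langle u,v\rangle\le\frac12\|u\|^2+\frac12\|v\|^2$ in (3.1). After rearranging,
$$\mathbb E\|X\|^2\le4\operatorname{Tr}P+\operatorname{Tr}\big((I-P)^2\Lambda\big).$$
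Choose $P$ to act as $\max\{0,1-2/\lambda\}$ on the eigenspace of $\Lambda$ with eigenvalue $\lambda$. That eigenvalue contributes $\lambda$ if $\lambda\le2$, and $4-4/\lambda$ otherwise. In both cases the contribution is at most $4\lambda/(1+\lambda)$. ∎

Define
$$\Sigma=C\,\nabla^2L_\mu(C^T\bar z)\,C^T,\qquad \operatorname{df}=\operatorname{Tr}\big(\Sigma(\sigma^2I+\Sigma)^{-1}\big).$$
This number is available once the dual problem has been solved. Differentiating (2.4) shows that it is the divergence of $b\mapsto C\bar x_\mu$, that is, the degrees of freedom of the MEM fit.

**Theorem 3.4.** *For every log-concave prior $\mu$, every $C\in\mathbb R^{m\times d}$, every $\sigma>0$ and every $b\in\mathbb R^m$,*
$$\operatorname{risk}(\bar x_\mu)\le2\operatorname{mmse}\qquad\text{and}\qquad\operatorname{risk}(\bar x_\mu)\le4\sigma^2\operatorname{df}.$$
*Consequently, in the model* (1.1)*, every measurable estimator $\hat x$ satisfies*
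$$\mathbb E\|C(\bar x_\mu(b)-X)\|^2\le2\,\mathbb E\|C(\hat x(b)-X)\|^2.$$

*Proof.* Let $\nu$ and $\rho$ be the images of $\bar Q$ and $\pi$ under $x\mapsto C(x-\bar x_\mu)/\sigma$. By Lemma 2.3, $\nu$ is centered and log-concave with covariance $\Sigma/\sigma^2$, and $\rho\propto e^{-\|y\|^2/2}\nu$. Moreover,
$$\operatorname{risk}(\bar x_\mu)=\sigma^2\int\|y\|^2d\rho(y),\qquad\operatorname{mmse}=\sigma^2\operatorname{Var}(\rho).$$
Proposition 3.3 gives both bounds. Averaging the first over $b$ gives the last assertion. ∎

The first bound is stable under perturbations that destroy log-concavity.

**Corollary 3.5.** *Let $\mu=e^U\mu_0$ be a probability measure, where $\mu_0$ is log-concave and $\sup U-\inf U\le\Delta$. Then, for the prior $\mu$,*
$$\sqrt{\operatorname{risk}(\bar x_\mu)}\le\sqrt{2\operatorname{mmse}}+5\sigma\sqrt\Delta.$$

*Proof.* Rescale $C$ and $b$ so that $\sigma=1$, and use the subscript $0$ for quantities belonging to $\mu_0$. We have $L_{\mu_0}+\inf U\le L_\mu\le L_{\mu_0}+\sup U$. Hence $\kappa_\mu-\kappa_{\mu_0}$ has oscillation at most $\Delta$ on the common domain. Adding the growth bounds of Lemma 2.3 for the two priors gives $\|C(\bar x_\mu-\bar x_{\mu_0})\|^2\le\Delta$.

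Next, $\mathrm{KL}(\pi\|\pi_0)\le\Delta$. The image of $\pi_0$ under $C$ is a log-concave law reweighted by $e^{-\|y-b\|^2/2}$. It therefore satisfies Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [19]. So the images of $\pi$ and $\pi_0$ are within $\sqrt{2\Delta}$ in the Wasserstein distance $W_2$. The root mean square distance to a fixed point is $1$-Lipschitz in $W_2$, and so is its minimum over the point. By Theorem 3.4,
$$\sqrt{\operatorname{risk}(\bar x_\mu)}\le\sqrt{2\operatorname{mmse}_0}+(1+\sqrt2)\sqrt\Delta\le\sqrt{2\operatorname{mmse}}+(3+\sqrt2)\sqrt\Delta.\qquad∎$$

When $\operatorname{mmse}$ is of order $\sigma^2d$, the factor $2+o(1)$ thus survives arbitrary changes of the prior density by factors $e^{o(d)}$.

### 3.3. General fidelities

In one dimension the Gaussian weight can be replaced by any log-concave weight.

**Lemma 3.6.** *Let $\nu$ be a centered, compactly supported log-concave law on $\mathbb R$. Let $h:\mathbb R\to\mathbb R$ be convex and $C^1$, and let $X\sim\rho\propto e^{-h}\nu$. Then*
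$$\mathbb E[h'(X)X]\le2\operatorname{Cov}(h'(X),X).$$

*Proof.* First suppose instead that $\nu=e^{-V}dx$ is centered and regular, and that $h$ is smooth and convex with $h''$ bounded. Writing $\rho$ also for the density, set
$$\tau(t)=\frac1{\rho(t)}\int_t^\infty\big(h'-\mathbb Eh'(X)\big)\,d\rho.$$
Since $(V'+h')\rho=-\rho'$,
$$1-\tau(t)=\frac1{\rho(t)}\int_t^\infty\big(V'-\mathbb EV'(X)\big)\,d\rho.$$
Both integrands are nondecreasing with mean zero, so $0\le\tau\le1$. Fubini's theorem gives $\operatorname{Cov}(h'(X),F(X))=\mathbb E[\tau(X)F'(X)]$ for Lipschitz $F$. By Lemmas 3.1 and 3.2, and because $\mathbb EY=0$,
$$\mathbb E[h'(X)X]\le\mathbb E[\tau(X)H-\Psi(H)]\le2\,\mathbb E\tau(X)=2\operatorname{Cov}(h'(X),X).$$

For the stated case, continue $h$ by its tangent lines outside a compact interval containing the support of $\nu$, and mollify it. Apply the inequality just proved to the mollified function and $\nu_\varepsilon$, and let $\varepsilon\downarrow0$ using (2.3). Finally remove the mollification, under which $h$ and $h'$ converge uniformly. ∎

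For a general fidelity we measure error by the symmetrized Bregman divergence
$$\ell(x,x')=\langle\nabla g(Cx)-\nabla g(Cx'),\,C(x-x')\rangle.$$
It equals $\|C(x-x')\|^2$ in the quadratic case. In logistic or log-linear Poisson models, $\alpha\ell$ is the symmetrized Kullback–Leibler divergence between the laws of the data under $x$ and $x'$.

**Theorem 3.7.** *Let $\mu$ be a linear image of a product of compactly supported log-concave laws on $\mathbb R$. Let $g:\mathbb R^m\to\mathbb R$ be convex and $C^1$, and let $\alpha>0$. If $X,X'$ are independent with law $\pi\propto e^{-\alpha g(Cx)}\mu$, then*
$$\mathbb E\,\ell(X,\bar x_\mu)\le\mathbb E\,\ell(X,X').$$

*Proof.* Tilts of product laws are product laws. Hence $\bar Q$ is the image of some $\bigotimes_j\nu_j$ under a map $\xi\mapsto\bar x_\mu+A\xi$, where each $\nu_j$ is centered, compactly supported and log-concave. Put $f(\xi)=h(\bar x_\mu+A\xi)$, with $h$ as in (2.5). We may then take $X=\bar x_\mu+A\xi$, where $\xi$ has law proportional to $e^{-f}\bigotimes_j\nu_j$.

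The coordinate $\xi_j$ has law proportional to $e^{-f_j}\nu_j$, where $e^{-f_j}=\int e^{-f}\prod_{i\ne j}d\nu_i$. The function $f_j$ is convex by Prékopa's theorem. It is $C^1$, and $f_j'(\xi_j)=\mathbb E[\partial_jf(\xi)\mid\xi_j]$. Summing Lemma 3.6 over $j$ gives
$$\mathbb E\langle\nabla f(\xi),\xi\rangle\le2\sum_j\operatorname{Cov}(\partial_jf(\xi),\xi_j)=\mathbb E\langle\nabla f(\xi)-\nabla f(\xi'),\xi-\xi'\rangle,$$
where $\xi'$ is an independent copy of $\xi$. The two sides are $\alpha\,\mathbb E\ell(X,\bar x_\mu)$ and $\alpha\,\mathbb E\ell(X,X')$. ∎

We do not know whether Theorem 3.7 holds for all log-concave priors.

## 4. Optimality and uniqueness of the MEM function

We return to Gaussian noise and absorb $\sigma$ into $C$ and $b$, so that $\sigma=1$. Let $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper and lsc, but not necessarily convex, and let $K\ge1$. We call $R$ *$K$-accurate for $\mu$* if, for every invertible $C\in\mathbb R^{d\times d}$ and every $b$, the function $\frac12\|Cx-b\|^2+R(x)$ has a minimizer $\hat x$ with $\operatorname{risk}(\hat x)\le K\operatorname{mmse}$. With $M=C^TC$, this inequality reads
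$$\|\hat x-\mathbb E_\pi\|_M^2\le(K-1)\operatorname{Tr}\big(M\operatorname{Cov}(\pi)\big). \tag{4.1}$$
By Theorem 3.4, $\kappa_\mu$ is $2$-accurate for every log-concave $\mu$.

A minimizer remains a minimizer when a quadratic centered at it is added. Liu [18] uses this observation to compare two noise levels. We use it to compare different forward matrices.

**Lemma 4.1.** *Let $R$ be $K$-accurate for a log-concave $\mu$, and let $p\in\operatorname{dom}L_\mu$. Then $R-\langle p,\cdot\rangle$ attains its minimum. Every minimizer $x_0$ has the following properties.*

*(a) For each $M\succ0$,* (4.1) *holds with $\hat x=x_0$ and $\pi\propto e^{-\|x-x_0\|_M^2/2}\mu^p$.*

*(b) For each $v\in\mathbb R^d$, $\ \langle v,x_0-\nabla L_\mu(p)\rangle^2\le(K-1)\langle\nabla^2L_\mu(p)v,v\rangle$.*

*Proof.* Take $C=\sqrt\varepsilon I$ and $b=p/\sqrt\varepsilon$. Up to a constant the objective is $R(x)-\langle p,x\rangle+\frac\varepsilon2\|x\|^2$, and the posterior is proportional to $e^{-\varepsilon\|x\|^2/2}\mu^p$. Its first two moments converge as $\varepsilon\downarrow0$, so the minimizers satisfying (4.1) stay bounded. Since $R$ is lsc, any cluster point minimizes $R-\langle p,\cdot\rangle$.

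For (a), take $C=M^{1/2}$ and choose $b$ with $C^Tb=p+Mx_0$. Up to a constant the objective is $R(x)-\langle p,x\rangle+\frac12\|x-x_0\|_M^2$. Its only minimizer is $x_0$, and the posterior is as stated.

For (b), apply (a) with $M=\varepsilon(vv^T+\varepsilon I)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. ∎

**Theorem 4.2.** *Let $\mu$ be the product of $d\ge4$ standard exponential laws. If $R$ is $K$-accurate for $\mu$, then $K\ge2-4/\sqrt d$.*

*Proof.* We may assume $K<2$. The mean of $\mu$ is $\mathbf 1=(1,\dots,1)$ and its covariance is $I$. Let $x_0$ minimize $R$. Lemma 4.1(b) with $p=0$ gives $\|x_0-\mathbf 1\|<1$. So $x_0$ has positive coordinates, and
$$S:=\langle\mathbf 1,x_0\rangle\ge d-\sqrt d\ge(\sqrt d-1)^2.$$

Write $x=sx_0+w$ with $s\in\mathbb R$ and $w\perp\mathbf 1$. For $t>0$, define $M\succ0$ by $\|x\|_M^2=Ss^2+t^2\|w\|^2$. The law $\pi$ of Lemma 4.1(a) has density proportional to
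$$e^{-Ss-S(s-1)^2/2-t^2\|w\|^2/2}\,1_{\{sx_0+w\ge0\}}\ \propto\ e^{-Ss^2/2-t^2\|w\|^2/2}\,1_{\{sx_0+w\ge0\}}.$$
Let $t\to\infty$. By dominated convergence, $(\sqrt S\,s,\,tw)$ converges in law, together with its first two moments, to $(|\zeta|,Z)$. Here $\zeta$ and $Z$ are independent standard Gaussians on $\mathbb R$ and $\mathbf 1^\perp$.

The left side of (4.1) therefore tends to $(\sqrt S-\mathbb E|\zeta|)^2\ge(\sqrt d-2)^2$. The trace on the right tends to $\operatorname{Var}|\zeta|+d-1\le d$. Hence $K-1\ge(1-2/\sqrt d)^2\ge1-4/\sqrt d$. ∎

The example also explains our choice of loss. If $\operatorname{rank}C=d$, Theorem 3.4 implies
$$\int\|\bar x_\mu-x\|^2d\pi(x)\le\Big(1+\frac{\|C\|^2}{\sigma_{\min}(C)^2}\Big)\operatorname{Var}(\pi),$$
where $\sigma_{\min}(C)$ is the least singular value. This factor cannot be replaced by a universal constant. Indeed, for $R=\kappa_\mu$ the example has $x_0=\mathbf 1$, and in the limit $\|x_0-\mathbb E_\pi\|^2\ge(\sqrt d-1)^2$ while $\operatorname{Var}(\pi)\le1$.

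A signal made of $N$ independent blocks with law $\mu$ is naturally regularized by $R^{\oplus N}(x_1,\dots,x_N)=\sum_iR(x_i)$. Both MEM and MAP have this additive form.

**Theorem 4.3.** *Let $\mu$ be log-concave and let $R$ be proper and lsc. The following are equivalent.*

*(i) $R=\kappa_\mu+a$ for some constant $a$.*

*(ii) For every $N$, $R^{\oplus N}$ is $2$-accurate for $\mu^{\otimes N}$.*

*(iii) For every $N$, $R^{\oplus N}$ is $K_N$-accurate for $\mu^{\otimes N}$, where $K_N=o(N)$.*

*Proof.* Since $\kappa_{\mu^{\otimes N}}=\kappa_\mu^{\oplus N}$, Theorem 3.4 shows that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Fix $p\in\operatorname{dom}L_\mu$ and a minimizer $x_0$ of $R-\langle p,\cdot\rangle$, which exists by Lemma 4.1. Apply part (b) of that lemma to $R^{\oplus N}$, with $p$, $x_0$ and $v$ repeated in each block. This gives
$$N^2\langle v,x_0-\nabla L_\mu(p)\rangle^2\le(K_N-1)\,N\,\langle\nabla^2L_\mu(p)v,v\rangle.$$
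Letting $N\to\infty$ yields $x_0=\nabla L_\mu(p)$. In terms of the conjugate $R^*$,
$$R^*(p)=\langle p,\nabla L_\mu(p)\rangle-R(\nabla L_\mu(p)),\qquad\nabla L_\mu(p)\in\partial R^*(p). \tag{4.2}$$

On the open convex set $\operatorname{dom}L_\mu$, the locally Lipschitz function $R^*-L_\mu$ thus has zero gradient almost everywhere. After adding a constant to $R$, we may assume that it vanishes there. Being lsc with open domain, $L_\mu$ tends to $+\infty$ at each boundary point of that domain. By convexity, $R^*=+\infty$ outside the domain. Hence $R^*=L_\mu$ everywhere, and $R\ge R^{**}=\kappa_\mu$.

By (4.2), $R=\kappa_\mu$ on the range of $\nabla L_\mu$. This range contains the relative interior of $\operatorname{dom}\kappa_\mu$ [22, Theorems 23.4 and 23.5]. Any other $x\in\operatorname{dom}\kappa_\mu$ can be approached along a segment from the relative interior, and $\kappa_\mu$ is continuous along that segment [22, Theorem 7.5]. Since $R$ is lsc, $R(x)\le\kappa_\mu(x)$. ∎

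In particular, MAP admits no dimension-free guarantee of this kind unless its regularizer already is the MEM function, as it is for Gaussian priors. It has none for the uniform prior on $[0,1]^N$ or for the Laplace prior.

## 5. The sample size for empirical priors

Let $X_1,\dots,X_n$ be i.i.d. with log-concave law $\mu$, where $n\ge2$. Put $\mu_n=\frac1n\sum_i\delta_{X_i}$ and $\bar x_n=\bar x_{\mu_n}$. The observation $b$ is fixed, and expectations refer to the training sample. Two quantities govern the result:
$$k=\kappa_\mu(\bar x_\mu)=\mathrm{KL}(\bar Q\|\mu),\qquad B=2+\sigma^{-2}\int\|Cx-b\|^2d\mu(x).$$
Under (1.1), $B$ has mean $2+m+2\sigma^{-2}\operatorname{Tr}(C\operatorname{Cov}(\mu)C^T)$. So $\log B$ is typically logarithmic in the size of the problem.

For $\theta\in(0,1]$, let $x^\theta$ solve (P) with the true prior and the reduced parameter $\alpha=\theta/\sigma^2$. By Lemma 2.3, $\kappa_\mu(x^\theta)$ is continuous in $\theta$. Comparison with the point $\mathbb E_\mu$, where $\kappa_\mu$ vanishes, gives $0\le\kappa_\mu(x^\theta)\le\theta B/2$. We can therefore choose $\theta_n\in(0,1]$ such that
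$$\theta_n=1\ \text{ if }\log n\ge k,\qquad \kappa_\mu(x^{\theta_n})=\log n\ \text{ otherwise}. \tag{5.1}$$

### 5.1. Estimates for the empirical objective

In the lemmas and proofs of this section we rescale and translate so that $\sigma=1$ and $\mathbb E_\mu=0$. Write
$$J(x)=\tfrac12\|Cx-b\|^2+\kappa_\mu(x),\qquad J_n(x)=\tfrac12\|Cx-b\|^2+\kappa_{\mu_n}(x).$$
Then $J\ge0$ and $J(0)=\frac12\|b\|^2\le B/2$.

If $y$ is the average of $N$ of the $n$ samples, Jensen's inequality gives $L_{\mu_n}(p)\ge\langle p,y\rangle-\log(n/N)$. Hence
$$\kappa_{\mu_n}(y)\le\log(n/N). \tag{5.2}$$
The point $\bar x_n$ lies in the convex hull of the sample. By the case $N=1$ and convexity,
$$\kappa_{\mu_n}(\bar x_n)\le\log n. \tag{5.3}$$

**Lemma 5.1.** *We have*
$$\tfrac12\mathbb E\|C(\bar x_n-x^{\theta_n})\|^2\le\mathbb E\min J_n-J(x^{\theta_n})$$
*and*
$$\mathbb E\|C(\bar x_n-\bar x_\mu)\|^2\ge(k-\log n)_+^2/B.$$

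*Proof.* For $\theta\in(0,1]$, put $u=x^\theta$, $p=\theta C^T(b-Cu)$ and $\delta=L_{\mu_n}(p)-L_\mu(p)$. The variable $\delta$ is integrable, and $\mathbb E\delta\le0$ by Jensen's inequality. By (2.4), $\kappa_\mu(u)=\langle p,u\rangle-L_\mu(p)$. Thus
$$\kappa_{\mu_n}(\bar x_n)\ge\langle p,\bar x_n\rangle-L_{\mu_n}(p)=\kappa_\mu(u)+\theta\langle b-Cu,C(\bar x_n-u)\rangle-\delta. \tag{5.4}$$

Take $\theta=\theta_n$. Multiply (5.4) by $\theta^{-1}$ and subtract $\theta^{-1}-1$ times (5.3). By (5.1), $(1-\theta)(\kappa_\mu(u)-\log n)=0$, so we obtain
$$\kappa_{\mu_n}(\bar x_n)\ge\kappa_\mu(u)+\langle b-Cu,C(\bar x_n-u)\rangle-\delta/\theta.$$
Adding $\frac12\|C\bar x_n-b\|^2$ and expanding around $Cu$ gives
$$\min J_n\ge J(u)+\tfrac12\|C(\bar x_n-u)\|^2-\delta/\theta.$$
Taking expectations proves the first claim.

For the second, take $\theta=1$ in (5.4) and use (5.3):
$$k-\log n\le\mathbb E\langle b-C\bar x_\mu,\,C(\bar x_\mu-\bar x_n)\rangle.$$
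Now apply the Cauchy–Schwarz inequality and $\|b-C\bar x_\mu\|^2\le2J(0)\le B$. ∎

Lemma 5.1 does not use log-concavity and holds equally for every compactly supported prior. Log-concavity enters in the upper bound for $\mathbb E\min J_n$, through a comparison of $\kappa_\mu$ with half-space depth. This comparison is essentially due to Brazitikos and Chasapis [2]; see also [20]. We prove the form that we need.

**Lemma 5.2.** *If $\kappa:=\kappa_\mu(x)<\infty$, there is a law $Q$ with mean $x$ and $dQ/d\mu\le D:=6(1+\kappa)e^\kappa$.*

*Proof.* The means of all laws with $dQ/d\mu\le D$ form a convex set, which is compact by weak compactness in $L^2(\mu)$. We show that every closed half-space with $x$ on its boundary has measure at least $1/D$. Conditioning $\mu$ on such half-spaces then shows that $x$ cannot be strictly separated from this set, so it belongs to the set.

Fix $w\in\mathbb R^d$ and put $\xi=\langle w,X_1-x\rangle$. By the definition of $\kappa_\mu$,
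$$\kappa\ge-\log\mathbb Ee^{s\xi}\qquad\text{for all }s\in\mathbb R.$$
If $\xi$ is constant, this forces $\xi=0$ and there is nothing to prove. Otherwise $\xi$ has a log-concave density, and $\mathbb P(\xi>0)>0$ because $\kappa<\infty$. The function $\Gamma(t)=-\log\mathbb P(\xi\ge t)$ is then convex, finite near $0$, and tends to $0$ at $-\infty$. We must show that $l:=\Gamma(0)\le\log D$, and we may assume $l>1$.

A subgradient $\beta$ of $\Gamma$ at $0$ is positive and satisfies $\Gamma(t)\ge l+\beta t$. So $\beta\xi+l$ is stochastically dominated by a standard exponential variable. Consequently $\mathbb Ee^{s\beta\xi}\le e^{-sl}/(1-s)$ for $0\le s<1$. The choice $s=1-1/l$ gives $\kappa\ge l-1-\log l$. As $\log l\le l/2$, we have $l\le2(1+\kappa)$. Therefore $e^l\le l\,e^{1+\kappa}\le D$. ∎

**Lemma 5.3.** *There is a universal constant $c_0$ with the following property. If $\kappa_\mu(x)\le B$ and $\log n\ge\kappa_\mu(x)+c_0\log B$, then*
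$$\mathbb E\min J_n\le J(x)+c_0\log B.$$

*Proof.* Take $\kappa$, $Q$ and $D$ from Lemma 5.2, and put $r=\lceil D\log B\rceil+1$. Since $B\ge2$ and $\kappa\le B$,
$$2r\le2DB\le18B^2e^\kappa\le B^7e^\kappa.$$
If $c_0\ge7$, the sample contains $N=\lfloor n/r\rfloor\ge n/(2r)\ge B^{c_0-7}$ disjoint blocks of size $r$.

In each block, run rejection sampling on the first $r-1$ points, accepting $X_i$ with probability $D^{-1}\frac{dQ}{d\mu}(X_i)$. Select the first accepted point, or the last point of the block if none is accepted. The selected points $Z_1,\dots,Z_N$ are i.i.d. with law $(1-\gamma)Q+\gamma\mu$, where $\gamma=(1-1/D)^{r-1}\le1/B$.

Their average $y$ has mean $(1-\gamma)x$. By (5.2),
$$\kappa_{\mu_n}(y)\le\log(2r)\le\kappa+7\log B.$$
By independence and convexity of the squared norm,
$$\mathbb E\|Cy-b\|^2\le\|Cx-b\|^2+\gamma\|b\|^2+N^{-1}\mathbb E\|CZ_1\|^2.$$
The middle term is at most $1$. For the last term, apply (2.1) with $q=2\log r$ and use $\log r\le8B$:
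$$\mathbb E\|CZ_1\|^2\le\mathbb E\max_{i\le r}\|CX_i\|^2\le\big(r\,\mathbb E\|CX_1\|^q\big)^{2/q}\le c_2B^3.$$
For a large enough $c_0$ this is at most $N$. Then $\mathbb EJ_n(y)\le J(x)+7\log B+1$, which proves the claim. ∎

### 5.2. The threshold

**Theorem 5.4.** *There is a universal constant $c$ such that the following hold for every log-concave $\mu$, all $C,\sigma,b$, and all $n\ge2$.*

*(a) If $\log n\ge k+c\log B$, then $\mathbb E\|C(\bar x_n-\bar x_\mu)\|^2\le c\sigma^2\log B$, and*
$$\sqrt{\mathbb E\operatorname{risk}(\bar x_n)}\le\sqrt{2\operatorname{mmse}}+\sigma\sqrt{c\log B}.$$

*(b) If $\log n<k$, then $\mathbb E\|C(\bar x_n-\bar x_\mu)\|^2\ge\sigma^2(k-\log n)^2/B$.*

*(c) In all cases,*
$$\mathbb E\|C(\bar x_n-x^{\theta_n})\|^2\le c\sigma^2\Big(1+\frac B{\log n}\Big)\log B.$$

*Proof.* Take $c=2c_0$. Part (b) is contained in Lemma 5.1.

In (a) we have $\theta_n=1$. Lemma 5.1 and Lemma 5.3 with $x=\bar x_\mu$ give the first bound. The second follows from Theorem 3.4 and Minkowski's inequality.

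For (c), put $u=x^{\theta_n}$ and $\varepsilon=c_0\log B/\log n$. By Lemma 5.1 it suffices to prove
$$\mathbb E\min J_n\le J(u)+c_0\log B+\varepsilon B/2. \tag{5.5}$$
If $\varepsilon>1$, evaluate $J_n$ at the sample mean. By (5.2) this gives $\mathbb E\min J_n\le B/2$, and (5.5) follows.

If $\varepsilon\le1$, put $x=(1-\varepsilon)u$. Since $\kappa_\mu(0)=0$ and $\kappa_\mu(u)\le\min\{B,\log n\}$, convexity gives
$$\kappa_\mu(x)\le\min\{B,\ \log n-c_0\log B\},\qquad J(x)\le J(u)+\varepsilon B/2.$$
Lemma 5.3 now yields (5.5). ∎

To see that the transition is sharp, consider a sequence of problems in which $B$, $k$ and $\operatorname{mmse}/\sigma^2$ are all of order $d$. Fix $\varepsilon\in(0,1)$. If $\log n\ge(1+\varepsilon)k$, the mean squared distance between $C\bar x_n$ and $C\bar x_\mu$ is $O(\sigma^2\log d)$, and
$$\mathbb E\operatorname{risk}(\bar x_n)\le(2+o(1))\operatorname{mmse}.$$
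If $\log n\le(1-\varepsilon)k$, that distance is at least of order $\sigma^2d$, the size of the Bayes risk itself. Part (a) does not supersede the rate of [15] as $n\to\infty$ for a fixed problem. It identifies the sample size at which the empirical solution becomes accurate.

Part (c) describes what happens with fewer samples. Whenever $\log n$ is of order $d$, the training set acts, to leading order, only by lowering the fidelity parameter from $\alpha$ to $\theta_n\alpha$.

**Example 5.5.** Let $\mu=N(0,I_d)$, $C=I$ and $\|b\|^2=(1+\sigma^2)d$, with $\sigma$ fixed. Then $\kappa_\mu=\frac12\|\cdot\|^2$ and $k=d/(2+2\sigma^2)$. The point $x^{\theta_n}$ is the positive multiple of $b$ with norm $\sqrt{2\min\{k,\log n\}}$. If $d\to\infty$ and $d^{-1}\log n\to\gamma>0$, part (c) gives the whole learning curve:
$$\frac1d\,\mathbb E\operatorname{risk}(\bar x_n)\ \longrightarrow\ \frac{\sigma^2}{1+\sigma^2}+\Big(\frac1{\sqrt{1+\sigma^2}}-\sqrt{2\gamma}\Big)_+^2.$$
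The first term is the Bayes risk per coordinate. The second is the cost of the empirical prior, and it vanishes exactly when $\gamma\ge k/d$.
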